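# Simulating and Strongly Separating Electoral Control Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Carleton et al. (2024a) determined which of the 44 standard electoral control types are equal as sets, and found that plurality elections witness every general-case separation. We study how far those separations can be strengthened.

For control by partition and run-off partition of candidates, plurality can efficiently imitate other systems. Let $\mathcal E$ have a polynomial-time winner problem and elect any candidate who runs alone. In polynomial time we translate each $\mathcal E$ election into one plurality election in which every original candidate keeps its answers under all eight constructive candidate-partition types. A second translation preserves the eight destructive types for one focus candidate. Preserving those for all candidates at once can require exponentially many votes.

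The constructions yield lower bounds. Under plurality, each candidate-partition type stays NP-hard when the answers to all compatible types that do not collapse with it are fixed. For any two constructive candidate-partition types, deciding whether a given plurality election separates them is $\Theta_2^p$-complete.

We also settle Carleton et al.'s question of which incomparabilities can be made strong. Exactly 252 pairs are strongly incomparable in the general case, 236 under plurality, 216 under veto, and 198 under approval. Twelve of the 252 require a nonneutral system.

## 1 Introduction

Elections aggregate the preferences of people and software agents, and whoever runs an election can sometimes steer it by changing its structure. The study of such attacks, begun by Bartholdi, Tovey, and Trick (1992), now covers 44 standard control types. Hemaspaandra, Hemaspaandra, and Menton (2020) found that seven pairs of these types collapse: under every election system, the two members have the same yes-instances. Carleton et al. (2024a) proved that no other pair does.

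Imagine an auditor who is handed a plurality election and a candidate, and must fill in 24 boxes, one for each type of control by partition. She knows which boxes are copies of one another, but she may hope for further shortcuts. Perhaps some box is determined by several others, or becomes easy once the others are filled in. Pairwise separation excludes neither possibility. We show that none of the 16 boxes about partitioning candidates has a shortcut of the first kind or, unless $\mathrm P=\mathrm{NP}$, of the second.

We start from a feature of their work that Carleton et al. call surprising: plurality alone supplied all their general-case separations. How far can plurality stand in for other systems?

For candidate partition it can do so very far. Fix a system with a polynomial-time winner problem that elects lone candidates. From any of its elections we build, in polynomial time, one plurality election that reproduces all eight constructive answers for all original candidates (Theorem 3.5). Known NP-completeness results give a separate election for each type and each candidate, and so say nothing about how the types relate on a common input. For one focus candidate we likewise reproduce all eight destructive answers (Corollary 3.7). Neither the condition on lone candidates in the first result nor the restriction to one candidate in the second can be dropped (Theorem 3.8). The same constructions give the auditor's lower bound (Theorem 3.9) and show that recognizing separation witnesses for constructive candidate-partition types is $\Theta_2^p$-complete (Theorem 3.10).

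Once voter control is included, plurality falls short. Two types are *strongly incomparable* if one election contains a candidate for whom only the first succeeds and a candidate for whom only the second succeeds. Carleton et al. ask which of their incomparabilities can be made strong. We answer this for every pair in all four of their settings (Theorem 3.11). They also remark, in their Section 3.1, that every general-case strong incomparability is inherited from plurality. In fact, exactly 16 are not. Their classification into collapses, containments, and ordinary incomparabilities is unaffected.

## 2 Preliminaries

We use the model of Carleton et al. (2024a). An election $(C,V)$ has a finite candidate set $C$ and a multiset $V$ of votes, listed one by one. An election system selects a possibly empty set of winners. For $Z\subseteq C$, let $W(Z)$ be the winner set when $V$ is restricted to $Z$. A system is *voiced* if the candidate in every one-candidate election wins (Hemaspaandra, Hemaspaandra, & Rothe, 2007). It is *neutral* if renaming candidates renames the winners accordingly.

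In plurality and veto, votes are linear orders, and the winners have the most first places or the fewest last places, respectively. In approval voting, each vote is a set of approved candidates, and the winners have the most approvals.

There are eleven *actions*. Three add candidates or votes from a given pool (AC, UAC, AV). Two delete, up to a given limit, nonfocus candidates (DC) or votes (DV). The other six create two rounds:

- **PC:** choose a partition $(C_1,C_2)$ of $C$. The finalists are the survivors of $(C_1,V)$ and all of $C_2$.
- **RPC:** choose such a partition. The finalists are the survivors of $(C_1,V)$ and of $(C_2,V)$.
- **PV:** choose a partition $(V_1,V_2)$ of $V$. The finalists are the survivors of $(C,V_1)$ and of $(C,V_2)$.

Each has a TP version, in which all winners of a subelection survive, and a TE version, in which only a unique winner does. Parts may be empty, and the final uses all of $V$. The four PC and RPC actions are the *candidate-partition* actions.

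A control type combines an action with a constructive (CC) or destructive (DC) goal and with the unique-winner (UW) or nonunique-winner (NUW) model. A constructive type asks whether the focus candidate can be made a (unique) winner, and a destructive type asks whether that can be prevented. Types are *compatible* if they have the same input fields. The compatibility classes are the 24 partition types, the eight deletion types, and the four types of each adding action. This gives 322 compatible pairs.

A candidate's *status* in an election is 2 if it is the unique winner, 1 if it is a tied winner, and 0 otherwise (including when it is absent). Its *value* under an action is the highest final status the action can give it. Constructive control succeeds in the NUW model when the value is at least 1, and in the UW model when it is 2.

For an input $I$ with the focus candidate omitted, the *success set* $f_{\mathcal T}(I)$ consists of the candidates for whom type $\mathcal T$ succeeds. For destructive $\mathcal T$, the other candidates are *safe* from $\mathcal T$. Two sets are *nested* if one contains the other. Compatible types are *strongly incomparable* under a system if their success sets are not nested for some $I$. They are strongly incomparable in the *general case* if this holds under some system over linear orders.

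The eight destructive candidate-partition types form four classes:

- $\mathcal D_{\mathrm N}$: DC-PC-TP-NUW and DC-RPC-TP-NUW;
- $\mathcal D_{\mathrm P}$: DC-PC-TP-UW;
- $\mathcal D_{\mathrm R}$: DC-RPC-TP-UW;
- $\mathcal D_{\mathrm E}$: the four TE types.

**Fact 2.1** (Hemaspaandra et al., 2020; Carleton et al., 2024a). *Under every system, $p$ is safe from a type in $\mathcal D_{\mathrm N}$ exactly if $p$ wins every subset of $C$ containing it. It is safe from a type in $\mathcal D_{\mathrm E}$ exactly if it uniquely wins every such subset. As sets of yes-instances, $\mathcal D_{\mathrm N}\subseteq\mathcal D_{\mathrm P}\cap\mathcal D_{\mathrm R}$ and $\mathcal D_{\mathrm P}\cup\mathcal D_{\mathrm R}\subseteq\mathcal D_{\mathrm E}$.*

The next fact follows from the partitions $(C,\emptyset)$ and $(V,\emptyset)$ and from the additivity of scores.

**Fact 2.2.** *Suppose a plurality, veto, or approval election has a unique winner. Then every constructive partition type succeeds for that candidate, and every destructive partition type succeeds for all the others. Also, in these systems a candidate who uniquely wins both parts of a voter partition uniquely wins the whole election.*

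Finally, $\Theta_2^p$ is the class of sets decidable in polynomial time with nonadaptive queries to NP.

**Fact 2.3** (Wagner, 1987). *A set $A$ is $\Theta_2^p$-hard if some polynomial-time function $F$ has the following property. For every list of formulas $\psi_1,\dots,\psi_{2n}$ whose satisfiable members form an initial segment, $F(\psi_1,\dots,\psi_{2n})\in A$ exactly if that segment has odd length.*

## 3 Results

We first show how to prescribe plurality's winners on exponentially many candidate sets with polynomially many votes. We then give the simulations, the lower bounds, and the classification of strong incomparability.

### 3.1 Programming Plurality

Let $\mathrm{sc}_V(w,Z)$ be the number of votes in $V$ that rank $w$ first within $Z$. A *test* is a conjunction of conditions of the form $c\in Z$ or $c\notin Z$. A *bonus* is a pair of a candidate and a test. Given a list of bonuses, let $\mathrm{bon}(w,Z)$ count the bonuses of $w$ whose tests $Z$ passes.

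**Lemma 3.1.** *Let $d\ge2$, and let $U$ be a collection of linear orders over $C$ such that every sequence of at most $d$ distinct candidates begins some member of $U$. Let $L$ be a list of bonuses whose tests have at most $d-2$ conditions, and let $\lambda\ge2^d|C||L|$. In time polynomial in $\lambda$ and the size of $U$, one can construct $V$ such that for all $w\in Z\subseteq C$,*

$$\mathrm{sc}_V(w,Z)=\lambda\,\mathrm{sc}_U(w,Z)+|Z|\,\mathrm{bon}(w,Z)-\sum_{x\in Z}\mathrm{bon}(x,Z).\tag{1}$$

**Proof.** Start with $\lambda$ copies of $U$. Take distinct candidates $x,w$ and a set $T\subseteq C-\{x,w\}$ with $|T|\le d-2$. Some vote begins with the members of $T$, then $x$, then $w$. Swapping $x$ and $w$ in that vote moves one point from $x$ to $w$ in each set that contains both and misses $T$. It changes no other score. Exchanging the roles of $x$ and $w$ gives the opposite effect.

Let $(w,\tau)$ be a bonus, and expand each condition $[c\in Z]$ of $\tau$ as $1-[c\notin Z]$. On sets containing $x$ and $w$, this writes the indicator of $\tau$ as a signed sum of at most $2^d$ indicators $[Z\cap T=\emptyset]$, with $T$ as above. So at most $2^d$ swaps move one point from $x$ to $w$ exactly when both are present and $\tau$ holds.

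Do this for every bonus $(w,\tau)$ and every $x\ne w$, using a fresh copy of $U$ for each swap. In $Z$, candidate $w$ gains $(|Z|-1)\,\mathrm{bon}(w,Z)$ points and loses $\sum_{x\in Z-\{w\}}\mathrm{bon}(x,Z)$. ∎

As a first use we recover a known consequence of the work of Saari (1989).

**Corollary 3.2.** *Assign to each nonempty $Z\subseteq C$ a nonempty subset of $Z$. Some plurality election over $C$, and some veto election over $C$, has exactly these winner sets.*

**Proof.** Let $U$ contain each linear order once, and let $d=|C|+2$. For each $Z$, give each intended winner one bonus whose test specifies $Z$. For veto, give the bonuses to the intended losers and then reverse every vote. ∎

That construction has exponential size. The next one balances the scores only on the sets where balance is needed.

A *labeled formula* is a CNF formula with at most three literals per clause and with distinguished variables $s_1,\dots,s_J$, where $J\ge1$ and every satisfying assignment makes exactly one $s_j$ true. We call the indices $j$ *labels*. Let $X$ be the set of all literals over the formula's variables. An *assignment* is a set $Y\subseteq X$ containing exactly one literal of each variable. A *$j$-model* is a satisfying assignment containing $s_j$.

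Our candidates will be $X$ together with a fixed, nonempty, linearly ordered set $K$. For nonempty $S\subseteq K$, let $\mathrm{top}(S)$ be its first member. A *rule* for $S$ is one of the following requirements on the sets $S\cup Y$ with $Y\subseteq X$.

- A *positive rule* is given by sets $H_1,\dots,H_J\subseteq K\cup X$. If $Y$ is a $j$-model and $H_j$ meets $S\cup Y$, then $W(S\cup Y)=H_j\cap(S\cup Y)$. In all other cases $W(S\cup Y)=\{\mathrm{top}(S)\}$.
- A *negative rule* is the same, with "$X-Y$ is a $j$-model" in place of "$Y$ is a $j$-model."
- The *$k$-rule*, for $k\in\{0,1,2\}$, requires that $W(S)=\{\mathrm{top}(S)\}$ and that each literal $q$ have status $k$ in $S\cup\{q\}$. It requires nothing when $|Y|\ge2$.

The *default rule* is the positive rule with every $H_j$ empty.

**Lemma 3.3.** *Fix $K$. Given a labeled formula and a rule for each nonempty $S\subseteq K$, one can construct in polynomial time a plurality election over $C=K\cup X$ that obeys every rule. Moreover, for all $c\in C$ and $c'\in K-\{c\}$, some voter partition makes $c$ and $c'$ the unique winners of the two subelections.*

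**Proof.** Put $d=|K|+5$. A *unit* is either a member of $K$ or the two literals of one variable, listed in a fixed order. Form one vote for each way of choosing these three lists:

1. a sequence of $d$ candidates, with repetition allowed;
2. a sequence of $|K|+1$ distinct units;
3. either $K$ followed by $X$, or $X$ followed by $K$, where $K$ is in its given order and $X$ is in a fixed order.

The vote is the concatenation of the lists, keeping only the first occurrence of each candidate. The resulting collection $U$ has polynomial size and satisfies the hypothesis of Lemma 3.1.

Fix $Z=S\cup Y$ with $S\ne\emptyset$, and put $t=\mathrm{top}(S)$. We claim:

- (i) $t$ has maximum $U$-score in $Z$;
- (ii) if $Y$ is an assignment, all members of $Z$ have equal $U$-scores;
- (iii) if $Y=\{q\}$, then $q$ and $t$ have equal $U$-scores.

By symmetry, the votes whose first list meets $Z$ are divided equally among the members of $Z$. The votes whose first list misses $Z$ and whose second list meets it are divided equally among the units that meet $Z$. Each member of $S$ gets one such share. Each literal in $Y$ gets at most one share, and exactly one if its negation is absent.

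Of the remaining votes, half go to $t$. The other half go to the first literal in $Y$, or to $t$ if $Y$ is empty. No votes remain when $Y$ is an assignment, since every second list includes the unit of some variable. This proves (i)–(iii).

We now choose the bonuses. Each bonus made for $S$ tests that $Z\cap K=S$ and has at most three further conditions.

Suppose $S$ has a positive rule. A *fault* is a clause with no literal in $Y$, or a variable with zero or two literals in $Y$. Give $t$ one bonus outright and $2J$ more for each fault. For each $j$, conditional on $s_j\in Y$, give two bonuses to each member of $H_j-\{t\}$, and give one to $t$ if $t\in H_j$.

If there is a fault, then $t$ has at least $2J+1$ bonuses and every other candidate has at most $2J$. By (i) and (1), $t$ wins uniquely. If there is no fault, then $Y$ is a $j$-model for exactly one $j$. The members of $H_j\cap Z$ have two bonuses each, $t$ has one if it is not among them, and all others have none. By (ii) the rule holds.

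For a negative rule, use the same tests on $X-Y$. For the $k$-rule, give $t$ one bonus and every literal $k$ bonuses, and use (i) and (iii).

Apply Lemma 3.1 to the resulting list $L$, with $\lambda=2^dM$ and $M=|C||L|$. For the last assertion, note that all $U$-scores in the full set $C$ are equal and positive. By (1), the new scores in $C$ differ by at most $2M$, and each exceeds $2M+1$. Let $V_1$ contain all votes topped by $c$ and, for each $w\notin\{c,c'\}$, exactly $2M+1$ votes topped by $w$. Then $c$ uniquely wins $V_1$, and $c'$ uniquely wins the remaining votes. ∎

### 3.2 Constructive Control

What a candidate partition does for one candidate can be described in a bounded amount of information. A *scenario* is a tuple $(u,h,g,k)\in\{0,1\}\times\{0,1,2\}^3$. We define its value under each candidate-partition action as follows.

| Action | Value of $(u,h,g,k)$ |
|---|---|
| PC-TE | $g$ if $u=1$; $h$ if $u=0$ |
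| PC-TP | $g$ |
| RPC-TE | $0$ if $h\le1$; $k$ if $h=2$ and $u=1$; $2$ if $h=2$ and $u=0$ |
| RPC-TP | $0$ if $h=0$; $k$ if $h\ge1$ |

**Theorem 3.4.** *Let $Q$ be a finite set, and let $(q_j,\rho_j,\psi_j)$ be a list of triples, each consisting of a member of $Q$, a scenario, and a Boolean formula. One can construct in polynomial time a plurality election whose candidates include $Q$, such that:*

1. *Under each candidate-partition action, the value of $q\in Q$ is the largest value of a scenario $\rho_j$ with $q_j=q$ and $\psi_j$ satisfiable. It is 0 if there is no such $j$.*
2. *Each candidate outside $Q$ has value 2 under all four of these actions or value 0 under all four.*
3. *The twelve destructive partition types and the four constructive voter-partition types succeed for every $q\in Q$.*

**Proof.** Let $K$ be the ordered set $a>x_0>x_1>x_2>o>b>e$. Put $A=\{a,x_0,x_1,x_2,b\}$ and $B=\{o,e\}$.

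Use one label for each triple and five extra labels. Introduce a variable for each $q\in Q$, and identify $q$ with its positive literal. Our formula says that all of $Q$ is true, that exactly one $s_j$ is true, and that $s_j$ implies $\psi_j$ for each triple, where each $\psi_j$ has its own variables. The usual auxiliary variables turn this into a labeled formula. The label of a triple has a model exactly if $\psi_j$ is satisfiable, and every extra label has a model.

Give each label $j$ three sets $\alpha_j,\beta_j,\gamma_j$. For a triple with candidate $q$ and scenario $(u,h,g,k)$:

- $\alpha_j$ is $\{x_k\}$ if $u=1$, and $\{x_k,b\}$ if $u=0$;
- $\beta_j$ is $\{o\}$, $\{o,q\}$, or $\{q\}$ for $h=0,1,2$, respectively;
- $\gamma_j$ is $\{x_k\}$, $\{x_k,q\}$, or $\{q\}$ for $g=0,1,2$, respectively.

For each $c\in A-\{a\}$, one extra label has $\alpha_j=\gamma_j=\{c\}$ and $\beta_j=\{e\}$. The fifth has $\alpha_j=\{b\}$ and $\beta_j=\gamma_j=\{o\}$.

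Apply Lemma 3.3 with the following rules.

| $S$ | Rule |
|---|---|
| $A$ | negative, with $H_j=\alpha_j$ |
| $B$ | positive, with $H_j=\beta_j$ |
| $B\subsetneq S$ and $a\notin S$ | positive, with $H_j=\gamma_j$ |
| $\mathrm{top}(S)=x_k$ and $e\notin S$ | the $k$-rule |
| all other $S$ | default |

Candidate $a$ uniquely wins every set containing it, except the sets $A\cup(X-Y)$ with $Y$ a $j$-model, whose winner set is $\alpha_j$. So a final containing $a$ has all its winners in $A$. A final omits $a$ only if the partition is

$$\bigl(A\cup(X-Y),\;B\cup Y\bigr)\tag{2}$$

for some $j$-model $Y$, up to the order of the parts in the case of RPC. The two parts have winner sets $\alpha_j$ and $\beta_j$.

Suppose $j$ belongs to a triple with candidate $q$ and scenario $(u,h,g,k)$. Partition (2) has the following outcomes.

- Under PC-TP, the final is $\alpha_j\cup B\cup Y$. Its winner set is $\gamma_j$, so $q$ has status $g$.
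- Under PC-TE, the same holds if $u=1$. If $u=0$, the final is $B\cup Y$, with winner set $\beta_j$, so $q$ has status $h$.
- Under RPC-TP, the final is $\alpha_j\cup\beta_j$. It contains $q$ exactly if $h\ge1$, and then the $k$-rule gives $q$ status $k$.
- Under RPC-TE, $q$ advances exactly if $h=2$. It then has status $k$ against $x_k$ if $u=1$, and it is alone if $u=0$.

These are the values of the scenario. In none of these finals does $e$, or a literal other than $q$, win.

Suppose instead that $j$ is an extra label. Under both PC actions, the final's winner set is $\gamma_j$. Under both RPC actions, the final is $\{c,e\}$ or $\{o,b\}$, and the default rule again makes $\gamma_j$ its winner set. This completes the proof of part 1.

The extra labels give $x_0,x_1,x_2,b,o$ value 2 under all four actions. The same holds for $a$, which uniquely wins the whole election. Candidate $e$ and the literals outside $Q$ win no final. This proves part 2.

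For part 3, Fact 2.2 covers the destructive types. By Lemma 3.3, some voter partition produces the final $\{q,x_2\}$ under both tie rules, and $q$ uniquely wins it by the 2-rule. ∎

**Theorem 3.5.** *Let $\mathcal E$ be a voiced election system, over any vote type, with a polynomial-time winner problem. There is a polynomial-time map from $\mathcal E$ elections $(C,V)$ to plurality elections $(C',V')$ with $C\subseteq C'$ such that, for all eight constructive candidate-partition types $\mathcal T$,*

$$f_{\mathrm{Plurality}\text{-}\mathcal T}(C',V')\cap C=f_{\mathcal E\text{-}\mathcal T}(C,V).$$

**Proof.** Let $W$ refer to the $\mathcal E$ election. For $q\in C$, an ordered partition $(C_1,C_2)$ *induces* the scenario in which $u=1$ exactly if $|W(C_1)|=1$, and in which $h,g,k$ are the statuses of $q$ in

$$C_2,\qquad W(C_1)\cup C_2,\qquad W(C_1)\cup W(C_2),$$

respectively. Under both PC actions, this scenario's value is the final status of $q$.

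The same is true under both RPC actions when $q\in C_2$. Here voicedness is used in the RPC-TE case $h=2$, $u=0$, where $q$ is the only finalist. When $q\in C_1$, the scenario's RPC values are 0. This loses nothing, because RPC is symmetric in the two parts. So under each action, the value of $q$ is the largest value of an induced scenario.

For each $q\in C$ and each of the 54 scenarios $\rho$, whether some partition induces $\rho$ for $q$ is an NP question. Use the Cook–Levin theorem to express it as the satisfiability of a formula $\psi_{q,\rho}$. Apply Theorem 3.4 with $Q=C$ and all triples $(q,\rho,\psi_{q,\rho})$. ∎

### 3.3 Destructive Control

For one focus candidate, plurality can realize any four NP conditions that respect the containments of Fact 2.1.

**Theorem 3.6.** *Given formulas $\psi_{\mathrm N},\psi_{\mathrm P},\psi_{\mathrm R},\psi_{\mathrm E}$, one can construct in polynomial time a plurality election with a candidate $p$ for whom:*

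1. *$\mathcal D_{\mathrm N}$ succeeds exactly if $\psi_{\mathrm N}$ is satisfiable;*
2. *$\mathcal D_{\mathrm P}$ succeeds exactly if $\psi_{\mathrm N}$ or $\psi_{\mathrm P}$ is satisfiable;*
3. *$\mathcal D_{\mathrm R}$ succeeds exactly if $\psi_{\mathrm N}$ or $\psi_{\mathrm R}$ is satisfiable;*
4. *$\mathcal D_{\mathrm E}$ succeeds exactly if at least one of the four formulas is satisfiable;*
5. *the other 16 partition types all succeed.*

**Proof.** Take a labeled formula with labels N, P, R, E that has a $j$-model exactly if $\psi_j$ is satisfiable. Let $K$ be $p>z>y$. Apply Lemma 3.3 with the following rules, and with the default rule for every other $S$.

| $S$ | Rule | $H_{\mathrm N}$ | $H_{\mathrm P}$ | $H_{\mathrm R}$ | $H_{\mathrm E}$ |
|---|---|---|---|---|---|
| $\{p,y\}$ | positive | $\{y\}$ | $\{p,y\}$ | $\{p,y\}$ | $\{p,y\}$ |
| $\{p,z\}$ | negative | $\emptyset$ | $\emptyset$ | $\{p,z\}$ | $\{p,z\}$ |
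| $\{z,y\}$ | positive | $\{y\}$ | $\{y\}$ | $\{y\}\cup X$ | $\{y\}$ |

For a model $Y$, put $F_Y=\{p,y\}\cup Y$ and $G_Y=\{p,z\}\cup(X-Y)$. Candidate $p$ loses $F_Y$ for label N. It ties in $F_Y$ for the other labels, and in $G_Y$ for labels R and E. It uniquely wins every other set containing it.

Fact 2.1 now gives parts 1 and 4. It also gives parts 2 and 3 when $\psi_{\mathrm N}$ is satisfiable. So assume $\psi_{\mathrm N}$ is unsatisfiable. Then $p$ reaches every PC-TP and RPC-TP final, and we must determine when such a final can be a set in which $p$ ties.

*Part 3.* Every such set contains a literal and one of $y,z$. Under RPC-TP, literals can advance in only two ways. They can advance from a part that misses $K$, but then $p$ alone wins the other part, so neither $y$ nor $z$ advances. Or they can advance from $\{z,y\}\cup Y$ with $Y$ an R-model. In that case the final is $F_Y$, where $p$ ties.

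*Part 2.* If $Y$ is a P-model, then $p$ uniquely wins $G_Y$, and taking $C_1=G_Y$ produces the final $F_Y$. It remains to show that, for labels R and E, neither $F_Y$ nor $G_Y$ is a PC-TP final.

A PC-TP final consists of everyone except the losers of $C_1$. By our rules, if a set meets $K$ and one of its literals loses, then all its literals lose.

To produce $F_Y$, we would thus need $C_1=S\cup(X-Y)$ with $z$ the only loser in $S\subseteq K$. The set $X-Y$ contains three of the $s_j$, so it is not a model. Hence $z$ wins when $S$ is $\{z\}$ or $\{z,y\}$. It also wins when $S=\{p,z\}$, since then $C_1=G_Y$. When $S=K$, candidate $y$ loses too.

To produce $G_Y$, we would need $C_1=S\cup Y$ with $y$ the only loser in $S$. But $y$ wins when $S$ is $\{y\}$, $\{z,y\}$, or $\{p,y\}$. When $S=K$, candidate $z$ loses too.

*Part 5.* Whatever the formulas are, $p$ uniquely wins the whole election, so Fact 2.2 covers the constructive types. Lemma 3.3 gives a voter partition whose finalists are $y$ and $z$, which covers the destructive voter-partition types. ∎

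**Corollary 3.7.** *For every system $\mathcal E$ with a polynomial-time winner problem, there is one polynomial-time function that many-one reduces $\mathcal E$-$\mathcal T$ to Plurality-$\mathcal T$ for all eight destructive candidate-partition types $\mathcal T$.*

**Proof.** Given an instance, let $\psi_j$ be satisfiable exactly if $\mathcal D_j$ succeeds on it under $\mathcal E$. Apply Theorem 3.6 and the containments of Fact 2.1. ∎

Each of the two simulations has a restriction that cannot be dropped.

**Theorem 3.8.**

1. *Theorem 3.5 fails without the assumption that $\mathcal E$ is voiced, even if the map has unlimited time.*
2. *For each $m\ge1$, there is an approval election with one vote and $m+1$ candidates with the following property. Every plurality election giving all these candidates their original $\mathcal D_{\mathrm N}$ answers has at least $\mathrm{lcm}(1,\dots,m)=e^{(1+o(1))m}$ votes, however many new candidates it has.*

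**Proof.** (1) Under plurality, a candidate with PC-TE value 2 has PC-TP value 2 or RPC-TE value 2. Indeed, take a successful PC-TE partition. If its first round has no tie, PC-TP gives the same final. Otherwise the candidate uniquely wins $C_2$ and is the only RPC-TE finalist.

Now let $\mathcal E$ elect nobody when there is one candidate, use plurality when there are two, and elect everyone when there are more. Take five candidates and one vote, topped by $q$. Eliminating three other candidates by a tie gives $q$ PC-TE value 2. Every PC-TP final has at least four candidates, so $q$ has PC-TP value 1. Under RPC-TE, $q$ can advance only from a pair, and it then loses as the only finalist. No plurality election has this pattern.

(2) Let the vote approve $c_1,\dots,c_m$ and not $z$. By Fact 2.1, $z$ must lose some set in the plurality election, so the number $n$ of votes is positive. Each $c_i$ must win every set containing it. So for each $i\le m$, the members of $\{c_1,\dots,c_i\}$ all tie in that set, and $i$ divides $n$. The asymptotic formula follows from the prime number theorem. ∎

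### 3.4 Lower Bounds

We use five scenarios.

| Scenario | PC-TE | PC-TP | RPC-TE | RPC-TP |
|---|---|---|---|---|
| $(1,0,2,0)$ | 2 | 2 | 0 | 0 |
| $(1,2,0,2)$ | 0 | 0 | 2 | 2 |
| $(0,2,0,0)$ | 2 | 0 | 2 | 0 |
| $(0,0,2,0)$ | 0 | 2 | 0 | 0 |
| $(1,1,0,2)$ | 0 | 0 | 0 | 2 |

For each ordered pair of distinct actions, some row has value 2 under the first and 0 under the second. We also use $\sigma_\ell=(1,2,\ell,\ell)$, which has value $\ell$ under all four actions. Let $\top$ and $\bot$ be a fixed satisfiable and a fixed unsatisfiable formula.

**Theorem 3.9.** *For each of the 16 candidate-partition types $\mathcal T$, there is a polynomial-time many-one reduction from SAT to Plurality-$\mathcal T$ on whose outputs every partition type that does not collapse with $\mathcal T$ has a constant answer. In particular, Plurality-$\mathcal T$ is not a Boolean combination of those types.*

**Proof.** Let $\psi$ be the input formula. First suppose $\mathcal T$ is constructive. Put $\ell=2$ if it is a UW type, and $\ell=1$ otherwise. Apply Theorem 3.4 with $Q=\{q\}$ and these triples:

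- $(q,\sigma_{\ell-1},\top)$ and $(q,\sigma_\ell,\psi)$;
- $(q,\rho,\top)$ for each row $\rho$ that has value 0 under the action of $\mathcal T$.

Under that action, $q$ has value $\ell$ if $\psi$ is satisfiable and $\ell-1$ if not. Under the other three it has value 2. Together with part 3 of Theorem 3.4, this fixes every answer except that of $\mathcal T$.

For $\mathcal D_{\mathrm N},\mathcal D_{\mathrm P},\mathcal D_{\mathrm R},\mathcal D_{\mathrm E}$, apply Theorem 3.6 to, respectively,

$$(\psi,\top,\top,\top),\quad(\bot,\psi,\bot,\top),\quad(\bot,\bot,\psi,\top),\quad(\bot,\bot,\bot,\psi).$$

The last assertion follows by comparing $\psi=\top$ with $\psi=\bot$. ∎

**Theorem 3.10.** *Let $\mathcal T$ and $\mathcal T'$ be distinct constructive candidate-partition types. Deciding whether a plurality election $I$ has $f_{\mathcal T}(I)\ne f_{\mathcal T'}(I)$ is $\Theta_2^p$-complete. If the types have different actions, deciding whether $I$ witnesses their strong incomparability is also $\Theta_2^p$-complete.*

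**Proof.** Both success sets can be computed with $2|C|$ nonadaptive NP queries.

For hardness, after exchanging the types if necessary, choose a scenario $\rho$ whose values suffice for $\mathcal T$ but not for $\mathcal T'$. A row of the table serves if the actions differ, and $\sigma_1$ serves otherwise. Given $\psi_1,\dots,\psi_{2n}$ as in Fact 2.3, apply Theorem 3.4 to distinct candidates $q_1,\dots,q_n$ with the triples

$$(q_i,\rho,\psi_{2i-1})\quad\text{and}\quad(q_i,\sigma_2,\psi_{2i}),\qquad 1\le i\le n.$$

The two success sets agree outside $Q$, and $f_{\mathcal T'}(I)\subseteq f_{\mathcal T}(I)$. Their difference contains $q_i$ exactly if $\psi_{2i-1}$ is satisfiable and $\psi_{2i}$ is not. Such an $i$ exists exactly if the number of satisfiable formulas is odd.

For strong incomparability, add a candidate $q_0$ and a triple $(q_0,\rho',\top)$, where the row $\rho'$ suffices for $\mathcal T'$ but not for $\mathcal T$. ∎

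So unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time verifier can certify every such separation witness with a certificate of polynomial length.

### 3.5 Strong Incomparability

**Theorem 3.11.** *Of the 322 compatible pairs, exactly 252 are strongly incomparable in the general case, and exactly 240 are so under some neutral system over linear orders. Exactly 236 are so under plurality, 216 under veto, and 198 under approval.*

**Proof.** There are 172 pairs with one constructive and one destructive type. Take two candidates and one vote that favors $a$ over $b$, with empty pools and limit 0 where applicable. In all three systems, the constructive success sets are $\{a\}$ and the destructive ones are $\{b\}$. This known example covers all 172 pairs (Carleton et al., 2024a; Chavrimootoo et al., 2026). Theorems 3.12 and 3.13 supply the remaining counts and identify the pairs. ∎

Write $\mathcal V_{\mathrm{EU}},\mathcal V_{\mathrm{EN}},\mathcal V_{\mathrm{PU}},\mathcal V_{\mathrm{PN}}$ for DC-PV-TE-UW, DC-PV-TE-NUW, DC-PV-TP-UW, and DC-PV-TP-NUW. When counting pairs, recall that $\mathcal D_{\mathrm N}$ comprises two types and $\mathcal D_{\mathrm E}$ comprises four.

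**Theorem 3.12.** *In the general case, exactly the following 16 pairs of destructive types are strongly incomparable:*

- *(a) $\mathcal V_{\mathrm{PN}}$ with $\mathcal D_{\mathrm N}$ or $\mathcal D_{\mathrm R}$, and DC-DC-NUW with DC-DV-NUW (four pairs);*
- *(b) $\mathcal V_{\mathrm{EU}}$ or $\mathcal V_{\mathrm{EN}}$ with $\mathcal V_{\mathrm{PU}}$, $\mathcal V_{\mathrm{PN}}$, $\mathcal D_{\mathrm N}$, or $\mathcal D_{\mathrm R}$ (ten pairs);*
- *(c) $\mathcal V_{\mathrm{EN}}$ or $\mathcal V_{\mathrm{PN}}$ with $\mathcal D_{\mathrm P}$ (two pairs).*

*Exactly those in (a) are strongly incomparable under some neutral system. No pair of destructive types is strongly incomparable under plurality, veto, or approval.*

**Proof.** Success sets are nested exactly when safe sets are. Fact 2.1 and the containment between the two winner models leave 41 pairs to consider. These are $\mathcal D_{\mathrm P}$ with $\mathcal D_{\mathrm R}$, four pairs of a PV-TE type with a PV-TP type, 32 pairs of a voter-partition type with a candidate-partition type, and four deletion pairs.

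*All systems.* Two safe sets are nested if, whenever $p$ lies in the first, no other candidate lies in the second. This rules out 25 pairs.

- If $p$ is safe from $\mathcal D_{\mathrm E}$, it uniquely wins the final after $(V,\emptyset)$ under both tie rules. Nobody else is safe from a voter-partition type (16 pairs).
- If $p$ is safe from $\mathcal D_{\mathrm N}$, $\mathcal D_{\mathrm P}$, or $\mathcal D_{\mathrm R}$, it wins every set containing it. So it wins the TP final after $(V,\emptyset)$, and nobody else is safe from $\mathcal V_{\mathrm{PU}}$ (four pairs).
- If $p$ is safe from $\mathcal D_{\mathrm P}$, the partition $(\emptyset,C)$ also shows that $W(C)=\{p\}$. So $p$ wins the TE final after $(V,\emptyset)$, as well as every RPC-TP final. Nobody else is safe from $\mathcal V_{\mathrm{EU}}$ or $\mathcal D_{\mathrm R}$ (two pairs).
- If $p$ is safe from a UW deletion type, then $W(C)=\{p\}$. Nobody else is safe from a deletion type (three pairs).

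*Witnesses for the other 16 pairs.* Let $C=\{p,q,r\}$, let every vote be $p>q>r$, and let lone candidates win. Define three systems as follows on the elections that can arise.

| Case | Votes in $V$ | $W(C)$ | Winners of a pair | Winners of $C$ with one vote | Winners of $C$ with no votes |
|---|---|---|---|---|---|
| (a) | 2 | $p,q$ | the higher-ranked | $q$ | all |
| (b) | 1 | $p,q$ | the higher-ranked | $p,q$ | $q$ |
| (c) | 2 | $p$ | both | $q$ | $q$ |

In (a) and (b), only $p$ wins every set containing it, and each RPC-TP final is a pair containing $p$. So the safe sets of $\mathcal D_{\mathrm N}$ and $\mathcal D_{\mathrm R}$ are $\{p\}$.

In (a), the PV-TP finals are $C$ and $\{q\}$, so the safe set of $\mathcal V_{\mathrm{PN}}$ is $\{q\}$. With limit 1, the safe sets of DC-DC-NUW and DC-DV-NUW are $\{p\}$ and $\{q\}$. This system selects by rank, so it extends to a neutral one.

In (b), the only PV-TE final is $\{q\}$ and the only PV-TP final is $\{p,q\}$. The PV-TE safe sets are thus $\{q\}$, and the PV-TP safe sets are $\{p\}$.

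In (c), the PC-TP finals are $C$ and $\{p\}$, so the safe set of $\mathcal D_{\mathrm P}$ is $\{p\}$. The voter-partition finals are $\{p,q\}$ and $\{q\}$, so the safe sets of $\mathcal V_{\mathrm{EN}}$ and $\mathcal V_{\mathrm{PN}}$ are $\{q\}$.

*Neutral systems.* We may assume $|C|\ge2$. With no votes, either everyone wins or nobody does. So after $(V,\emptyset)$, only a unique winner of $C$ can advance under TE, and the TP final is $C$ or $W(C)$. It follows that every safe set under discussion lies in $W(C)$. Nonnested safe sets therefore require $|W(C)|\ge2$. But then nobody is safe from $\mathcal V_{\mathrm{EU}}$, $\mathcal V_{\mathrm{EN}}$, or $\mathcal D_{\mathrm P}$, which excludes (b) and (c).

*The three concrete systems.* It remains to exclude (a) when $|W(C)|\ge2$. Under approval, the safe sets of $\mathcal D_{\mathrm N}$ and DC-DC-NUW equal $W(C)$, and that of $\mathcal D_{\mathrm R}$ is empty.

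Under plurality and veto, the winners of $C$ under a subcollection of votes depend only on its first-place or last-place counts, respectively. Two members of $W(C)$ have equal counts in $V$, so some permutation of the votes exchanges their roles in all these subelections. Hence, if anyone is safe from DC-DV-NUW, all of $W(C)$ is. Likewise, if anyone is safe from $\mathcal V_{\mathrm{PN}}$, all of $W(C)$ reaches every PV-TP final. A candidate safe from $\mathcal D_{\mathrm N}$ or $\mathcal D_{\mathrm R}$ wins each such final, and so is safe from $\mathcal V_{\mathrm{PN}}$. In every case the safe sets are nested. ∎

Constructive types with the same action have nested success sets. That leaves 64 constructive pairs: four for each of the 15 pairs of partition actions, and four for the two deletion actions.

**Theorem 3.13.** *Among these 64 pairs, the strongly incomparable ones are as follows.*

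1. *Under plurality, and hence in the general case, all 64 are.*
2. *Under veto, exactly the 44 pairs that involve no PV-TE type are.*
3. *Under approval, exactly the following 26 are, where $\mathcal A$ ranges over PC and RPC:*
   - *CC-$\mathcal A$-TE-UW with CC-PC-TP-NUW, CC-RPC-TP-NUW, or any CC-PV type (12 pairs);*
   - *CC-$\mathcal A$-TP-NUW with any CC-PV type other than CC-PV-TP-NUW (six pairs);*
   - *a PV-TE type with a PV-TP type (four pairs);*
   - *the four deletion pairs.*

**Proof.** Say that an input *crosses* two actions if one candidate has values 2 and 0 under them and another has values 0 and 2. Such an input witnesses all four associated pairs. Theorem 3.4, applied to two rows of the table in Section 3.4, crosses any two candidate-partition actions under plurality. Corollary 3.2 transfers these witnesses to veto. The other elections we need are listed in Appendix A.

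*Plurality.* Election P1 crosses each voter-partition action with each candidate-partition action. Candidate $p$ loses every set containing $a$ or $q$. Every set containing $q$ is uniquely won by $q$ or $a$, so every candidate-partition final contains one of them, and $p$ has value 0. The partition $(C-\{q\},\{q\})$ lets $q$ defeat $a$ by 7 to 5.

Under voter partition, $q$ has no first places and wins only an empty subelection. It is then eliminated by TE or loses the TP final $C$. Putting the three votes topped by $p$ with two topped by $a$ produces the final $\{p,d\}$, which $p$ wins by 8 to 4.

Election P2 crosses PV-TE and PV-TP. Putting the two votes topped by $p$ with one topped by $a$ leaves a tie in the other part, so $p$ has TE value 2. Against any nonempty set of opponents, $p$ scores 2 while some opponent scores at least 3. By Fact 2.2 it is never the only TP finalist, so its TP value is 0. Candidate $q$ uniquely wins a part only if that part is its single vote, and it then loses to $a$ by 5 to 6. Putting that vote with one topped by $p$ gives the TP final $\{a,p,q\}$, with scores 4, 2, 5.

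Election P3 crosses the deletion actions. Deleting $a$ elects $q$ uniquely, and deleting two votes topped by $a$ elects $p$ uniquely. After any permitted candidate deletion, $p$ loses by 2 to 3. After any permitted vote deletion, $q$ has score 0 in an election that still has votes.

*Veto.* We first show that a PV-TE success set is nested with every constructive partition success set. With at most two candidates, either a unique winner lies in all these sets, or symmetry makes each set $\emptyset$ or $C$.

Now suppose $|C|\ge3$. If every candidate is vetoed, then any $c$ becomes the only TE finalist when the votes vetoing $c$ are separated from the rest. So the success set is $C$. If some $z$ is never vetoed, nobody else can uniquely win a part, and $z$ can do so only if it uniquely wins the whole election. By Fact 2.2, the success set then lies in all the others. This excludes 20 pairs.

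Election V1 crosses PV-TP with each candidate-partition action. In it, every nonempty set has a unique winner. Candidate $z$ wins $C$ and $\{p,q,z\}$, and $d$ wins the other triples. In pairs, $p$ beats $z$, $z$ beats $q$, $q$ beats $p$ and $d$, and $d$ beats $p$ and $z$.

The partition $(C-\{q\},\{q\})$ thus elects $q$. Candidate $p$ wins only $\{p\}$ and $\{p,z\}$. The former is never a candidate-partition final, since $p$ loses $C$ and there are no ties. The latter would require eliminating $d$ in a triple, under either PC or RPC, which is impossible.

Under PV-TP, $z$ is never vetoed and always advances, so $q$ always loses. A part consisting of one veto of $q$ and one veto of $d$ produces the final $\{p,z\}$, which elects $p$.

Election V2 crosses the deletion actions. The veto counts of $a,b,p,q$ are 1, 2, 2, 4. Deleting the two vetoes of $p$ elects it uniquely, while $q$ stays behind $a$ after any permitted vote deletion. When candidates other than $p$ are deleted, all their vetoes pass to $p$. So $p$ loses while $a$ or $b$ remains. If both are deleted, $q$ wins with four vetoes against five.

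*Approval.* Carleton et al. (2024a, Section 3.3) prove that each constructive PC type collapses with its RPC counterpart. They also show that the TP-UW success set consists of the unique winner, if there is one, and that the TP-NUW success set is $W(C)$. The former lies in every constructive partition success set. The latter lies in that of CC-PV-TP-NUW.

If $|W(C)|=1$, the candidate-partition TE success sets equal $W(C)$. If $|W(C)|\ge2$, the partition $(C-\{c\},\{c\})$ makes any $c$ a winner under TE, and a unique winner if $c\notin W(C)$. So the TE-NUW success set is also nested with all the others. Only the 26 listed pairs remain.

In A1, $W(C)=\{v,w\}$. Under RPC-TE, either of these advances only if the other does, so the TE-UW success set is $\{d,z\}$. Under both voter-partition actions, $z$ has value 0. Candidate $v$ has value 2, by putting its three votes with two votes for $w$. This gives the first 12 pairs.

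In A2, $W(C)=\{v,w\}$, and these candidates tie in every subelection. Neither survives TE, and under TP they advance together. Putting the four votes for $p$ with three votes for $\{v,w\}$ produces the final $\{p,d\}$, which $p$ uniquely wins. This gives the next six pairs.

Election A3 crosses PV-TE and PV-TP. Candidate $a$ has score 7, candidates $q,b$ have score 6, and $x,e,e'$ have score 5. Let one part be the vote $\{q,e,e'\}$ and the three votes $\{q,a,b,e,e'\}$. Its winners are $q,e,e'$, and $x$ uniquely wins the other part. So TP uniquely elects $q$, and TE uniquely elects $x$.

Under TP, $q$ advances whenever $e$ or $e'$ does, and $x$ is never the only finalist. Hence $x$ has TP value 0.

Now suppose $q$ uniquely wins a part. To put $q$ ahead of $e$, $e'$, and $b$, that part must contain the first three listed votes and omit $\{a,b\}$. To put $q$ ahead of $a$, it must also omit some vote $\{a,x\}$. Then $a$ is the only candidate approved by every vote in the other part, so $a$ advances and defeats $q$. Hence $q$ has TE value 0.

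Election A4 crosses the deletion actions. Deleting $a_1,\dots,a_4$ elects $q$ uniquely, while $p$ trails five candidates and cannot win by candidate deletion. Deleting the four votes that approve $q$ elects $p$ uniquely. Any permitted vote deletion leaves some vote $\{a_i\}$, and then $a_i$ outscores $q$. ∎

## 4 Related Work

The closest work is that of Carleton et al. (2024a), which introduced the success sets and strong incomparability and posed the question answered in Section 3.5. Their tables already mark some pairs as strongly incomparable. We give witnesses for all positive cases so that the classification can be checked without those tables. Chavrimootoo et al. (2026) give axiomatic conditions for separation and treat seven further systems. They note that some of their incomparabilities are strong, but they do not classify that notion. Carleton et al. (2024b) relate the search problems of types that collapse, whereas our lower bounds concern types that separate.

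The NP-hardness of the individual unique-winner candidate-partition problems for plurality is due to Bartholdi et al. (1992) and Hemaspaandra et al. (2007). Sections 3.2–3.4 add control over the other types' answers on the same input and, in the constructive case, over every candidate's answers. Hemaspaandra, Hemaspaandra, and Rothe (2009) combine resistances by building a new hybrid system. Our constructions stay within plurality.

Several ingredients are classical. Corollary 3.2 follows from Saari's (1989) work on voting paradoxes. Adjusting a balanced profile through adjacent candidates goes back to McGarvey (1953), and inclusion–exclusion on first-place counts underlies the work of Block and Marschak (1960). The collection $U$ in Lemma 3.3 is, in effect, a family of permutations that is min-wise independent on selected sets. The divisibility argument in Theorem 3.8 is the one Broder, Charikar, Frieze, and Mitzenmacher (2000) use to bound the size of fully min-wise independent families.

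## 5 Comments on Checking

No proof in this paper depends on a computer search. Each election in Appendix A has at most six candidates and 15 votes, and the proof of Theorem 3.13 gives the argument for every claimed failure of control. The elections of Lemma 3.3 have polynomial size, but the degree is large and we have not tried to reduce it.

## 6 Conclusions and Open Problems

For candidate partition, the separations of Carleton et al. strengthen to computational lower bounds within plurality itself. For strong incomparability, Table 1 shows exactly how far their results extend.

**Table 1.** Numbers of strongly incomparable pairs. The last column gives the counts of incomparable pairs reported by Carleton et al. (2024a), with the neutral entry inherited from plurality.

| Setting | Mixed | Both constructive | Both destructive | Total strong | Incomparable |
|---|---|---|---|---|---|
| General case | 172 | 64 | 16 | **252** | 277 |
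| Some neutral system | 172 | 64 | 4 | **240** | 277 |
| Plurality | 172 | 64 | 0 | **236** | 277 |
| Veto | 172 | 44 | 0 | **216** | 256† |
| Approval | 172 | 26 | 0 | **198** | 213 |

† Our tally from their stated veto theorems is 257. None of our counts depends on this entry.

We used separate translations for the constructive and destructive types. We do not know whether one polynomial-time translation can preserve all 16 candidate-partition answers for a single focus candidate. We also do not know whether veto can replace plurality in Theorem 3.5. Corollary 3.2 shows that it can if the time bound is dropped.

## References

Bartholdi, J., Tovey, C., & Trick, M. (1992). How hard is it to control an election? *Mathematical and Computer Modelling*, 16(8/9), 27–40.

Block, H., & Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press.

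Broder, A., Charikar, M., Frieze, A., & Mitzenmacher, M. (2000). Min-wise independent permutations. *Journal of Computer and System Sciences*, 60(3), 630–659.

Carleton, B., Chavrimootoo, M., Hemaspaandra, L., Narváez, D., Taliancich, C., & Welles, H. (2024a). Separating and collapsing electoral control types. arXiv:2207.00710. July 2022, revised May 2024.

Carleton, B., Chavrimootoo, M., Hemaspaandra, L., Narváez, D., Taliancich, C., & Welles, H. (2024b). Search versus search for collapsing electoral control types. arXiv:2207.03049. July 2022, revised February 2024.

Chavrimootoo, M., Clingerman, I., Ferland, E., Gibson, E., Hemaspaandra, L., Luu, Q., Narváez, D., & Wang, Y. (2026). Axiomatic tools for separating electoral control types, with applications to concrete systems. arXiv:2606.12039.

Hemaspaandra, E., Hemaspaandra, L., & Menton, C. (2020). Search versus decision for election manipulation problems. *ACM Transactions on Computation Theory*, 12(1).

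Hemaspaandra, E., Hemaspaandra, L., & Rothe, J. (2007). Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence*, 171(5–6), 255–285.

Hemaspaandra, E., Hemaspaandra, L., & Rothe, J. (2009). Hybrid elections broaden complexity-theoretic resistance to control. *Mathematical Logic Quarterly*, 55(4), 397–424.

McGarvey, D. (1953). A theorem on the construction of voting paradoxes. *Econometrica*, 21(4), 608–610.

Saari, D. (1989). A dictionary for voting paradoxes. *Journal of Economic Theory*, 48(2), 443–475.

Wagner, K. (1987). More complicated questions about maxima and minima, and some closures of NP. *Theoretical Computer Science*, 51(1–2), 53–80.

## Appendix A. Witnesses

The prefixes P, V, and A denote plurality, veto, and approval. The notation $n\times v$ means $n$ copies of vote $v$.

| ID | Candidates | Votes | Limit |
|---|---|---|---|
| P1 | $a,d,p,q$ | $5\times(a>q>p>d)$; $4\times(d>q>a>p)$; $3\times(p>q>a>d)$ | – |
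| P2 | $a,b,p,q,x$ | $4\times(a>b>x>q>p)$; $3\times(b>q>a>x>p)$; $2\times(p>a>b>x>q)$; $q>a>b>x>p$; $x>q>a>b>p$ | – |
| P3 | $a,p,q,x$ | $3\times(a>q>x>p)$; $2\times(p>q>x>a)$ | 2 |
| V1 | $d,p,q,z$ | $4\times(q>d>z>p)$; $4\times(d>p>z>q)$; $p>z>q>d$; $q>p>z>d$; $z>q>p>d$ | – |
| V2 | $a,b,p,q$ | $b>q>p>a$; $2\times(a>q>p>b)$; $2\times(a>b>q>p)$; $4\times(a>b>p>q)$ | 2 |
| A1 | $d,v,w,z$ | $3\times\{v\}$; $3\times\{w\}$; $2\times\{d\}$ | – |
| A2 | $d,p,v,w$ | $5\times\{v,w\}$; $4\times\{p\}$; $3\times\{d\}$ | – |
| A3 | $a,b,e,e',q,x$ | $\{q,b,x,e\}$; $\{q,b,x,e'\}$; $\{q,e,e'\}$; $\{a,b\}$; $3\times\{a,x\}$; $3\times\{q,a,b,e,e'\}$ | – |
| A4 | $a_1,\dots,a_4,p,q$ | $4\times\{a_1,a_2,a_3,a_4,q\}$; $2\times\{a_i\}$ for each $i$; $3\times\{p\}$ | 4 |
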